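\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eop}{\hfill $\Box$ \par\bigskip}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pis}{\mathcal{P}^{is}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Rz}{\mathbb{R}^{\mathcal{S}}_{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\MI}{\mathrm{MI}}

\begin{document}

\title{\bf The optimal constant in Marshall's inequality over a finite directed acyclic graph and the price of error reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one dimension, the Grenander and Grenander--Stone estimators are never farther from a monotone distribution than the empirical estimator is. This holds in every $\ell_k$-norm (error reduction) and in Kolmogorov distance (Marshall's inequality). We determine how far these properties extend to a finite directed acyclic graph, with Kolmogorov distance taken over upper sets. First, we give an exact combinatorial formula for the best constant in Marshall's inequality, which is the same for both estimators. Second, we prove that no isotonic estimator with error reduction in some $\ell_k$, $1\le k<\infty$, has a smaller constant. The constant is of the order of the height on grids of dimension at least two, and of the order of the branching depth on rooted trees. Third, we allow error reduction to fail by a factor. Among all isotonic estimators with Marshall constant $C\in[8,m]$, the smallest $\ell_k$-factor on the $m\times2$ grid is of order $(m/C)^{1-1/k}$, and the smallest $\ell_1$-factor on $\{1,\dots,m\}^d$, for fixed $d\ge3$, is of order $m/C$.
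\end{abstract}

\section{Introduction}\label{sec:intro}

The starting point of this work is the Grenander--Stone estimator of \cite{pastukhovGS}. It mixes the empirical estimator of a probability mass function (p.m.f.) with its isotonic regression, the Grenander estimator, and selects the weight by the cross-validation method of \cite{stone1974}. The discrete Grenander estimator was studied in \cite{jankowski2009} for a total order and in \cite{anevski2017} for a general one. An earlier stacked version appears in \cite{pastukhovSt}.

Two inequalities in \cite{pastukhovGS} hold for every sample. The first is error reduction: the estimator is at least as close as the empirical estimator to each isotonic p.m.f., in each $\ell_k$-norm. It is inherited from isotonic regression \citep{barlow1972,robertson1988}, and it is the reason why the confidence band of that paper is conservative. The second is the same statement for the Kolmogorov distance, and it is inherited from the lemma of \cite{marshall1970}. The first inequality is used over a general directed acyclic graph, whereas the second is obtained only in dimension one. We ask what the best possible form of the second inequality is over a graph, and whether another estimator could do better.

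Marshall's lemma has been extended to several shape constraints on the line. For the least squares estimator of a convex density it holds with constant $2$ \citep{dumbgen2007}. The discrete convex case is treated in \cite{balabdaoui2015}, and a version for log-concave densities is given in \cite{kim2018}. The work closest to ours is \cite{yang2019}, which characterises the seminorms in which isotonic regression over a total order is a contraction. Over partial orders, contraction in $\ell_\infty$ is proved in \cite{pananjady2022}, and risk bounds are given in \cite{han2019} and \cite{deng2020}. We are not aware of earlier work that identifies the Marshall constant of a general partial order, or that bounds it from below for all error-reducing estimators.

\subsection{Notation}

Unless stated otherwise, $\cS$ is a finite set with at least two elements and a partial order $\preceq$. We say that $t$ covers $s$ if $s\prec t$ and no element lies strictly between them. These pairs are the edges of a directed acyclic graph $G$. The height $H(G)$ is the largest number of elements in a chain. A grid of dimension $d$ is a product $\{1,\dots,m_1\}\times\dots\times\{1,\dots,m_d\}$, with all $m_j\ge2$, ordered coordinatewise.

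A vector $v\in\mathbb{R}^{\cS}$ is isotonic if $s\preceq t$ implies $v_s\le v_t$, and antitonic if $-v$ is isotonic. Its level sets are the nonempty sets $\{s:v_s=c\}$. We write $\cP$ for the probability vectors, $\Pis$ for the isotonic ones, and $\Pi$ for the $\ell_2$-projection onto the cone of isotonic vectors. Further, $\one_W$ is the indicator of a set $W$, $\delta_s=\one_{\{s\}}$, $v(W)=\sum_{s\in W}v_s$, and $\Rz=\{v:v(\cS)=0\}$.

A set $U$ is an upper set if $\one_U$ is isotonic, and its complement is then a lower set. With $\cU$ the class of upper sets, we define the Kolmogorov norm and its dual on $\Rz$ by
\[
\|v\|_{\cU}=\max_{U\in\cU}|v(U)|,\qquad
\|\psi\|_*=\max\{\langle\psi,e\rangle: e\in\Rz,\ \|e\|_{\cU}\le1\}.
\]
For a total order and $f,g\in\cP$, the number $\|f-g\|_{\cU}$ is the uniform distance between the distribution functions of $f$ and $g$.

For a sample of size $n$ with frequency vector $x$, the empirical estimator is $\hat p_n=x/n$ and the Grenander estimator is $\hat g_n=\Pi\hat p_n$. For $n\ge2$ and $x_s>0$ put $\hat p_n^{[s]}=(x-\delta_s)/(n-1)$. The Grenander--Stone estimator with loss $L_j$, $j=1,2$, is
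\[
\hat\phi_n=\hat\beta_n\hat g_n+(1-\hat\beta_n)\hat p_n,
\]
where $\hat\beta_n$ minimises over $[0,1]$ the criterion
\begin{equation}\label{cv}
CV_j(\beta)=\sum_{s:\,x_s>0}\hat p_{n,s}\,
\big\|\delta_s-\beta\,\Pi\hat p_n^{[s]}-(1-\beta)\hat p_n^{[s]}\big\|_j^j .
\end{equation}
The rule for breaking ties plays no role below.

\subsection{Statement of the problem}

An estimator is any rule that assigns a vector $T_n\in\cP$ to each sample of size $n\ge2$. It is isotonic if its values lie in $\Pis$. For constants $A,C\ge1$ and $1\le k\le\infty$ we consider two properties, each required for all samples and all $g\in\Pis$:
\begin{align*}
\ER_k(A):&\qquad \|T_n-g\|_k\le A\,\|\hat p_n-g\|_k,\\
\MI(C):&\qquad \|T_n-g\|_{\cU}\le C\,\|\hat p_n-g\|_{\cU}.
\end{align*}
Thus $\ER_k(1)$ is error reduction and $\MI(1)$ is Marshall's inequality. The smallest $C$ for which $\MI(C)$ holds is the Marshall constant of the estimator.

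Each property alone is easy to obtain with an isotonic estimator. The Grenander estimator satisfies $\ER_k(1)$ for all $k$. A minimiser of $\|\hat p_n-g\|_{\cU}$ over $\Pis$, which is a minimum distance estimator in the sense of \cite{wolfowitz1957}, satisfies $\MI(2)$ by the triangle inequality. The problem is to find which constants can be attained together.

\subsection{Contribution of the paper}

We define a combinatorial number $M(G)$ and prove that it is exactly the Marshall constant of the Grenander estimator and of both Grenander--Stone estimators. It is also the smallest Marshall constant of any isotonic estimator that satisfies $\ER_k(1)$ for some finite $k$. In this sense the Grenander estimator is optimal on every finite graph, even where its constant is large. We then determine the order of $M(G)$ on trees and grids.

Next, we show that replacing $\ER_k(1)$ by $\ER_k(A)$ does not remove the obstruction. For isotonic estimators, $A$ and $C$ cannot both stay bounded over all two-dimensional grids if $k>1$, or over all three-dimensional grids for any $k\ge1$. We construct estimators that match these lower bounds in order on the $m\times 2$ grid for every $k$, and on cubes of fixed dimension $d\geq3$ for $k=1$.

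\subsection{Organisation of the paper}

Section \ref{sec:const} contains the formula for $M(G)$ and the optimality theorem. Section \ref{sec:size} estimates $M(G)$. The trade-off between $A$ and $C$ is the subject of Section \ref{sec:trade}, and Section \ref{sec:disc} lists what remains open. All proofs are in the supplementary material at the end.

\section{The optimal constant in Marshall's inequality}\label{sec:const}

An ordered partition $\cB=(B_1,\dots,B_l)$ is a partition of $\cS$ into nonempty blocks such that $s\in B_i$, $t\in B_j$ and $s\preceq t$ imply $i\le j$. For $U\in\cU$ we call the pair $(\cB,U)$ \emph{admissible} if
\begin{equation}\label{adm}
|B|\,|B\cap U\cap W|\ \ge\ |B\cap U|\,|B\cap W|
\qquad\text{for all blocks $B$ and all } W\in\cU .
\end{equation}
In words, under the uniform distribution on each block, $U$ is nonnegatively correlated with every upper set. This is a condition of the type in \cite{harris1960}. The \emph{profile} of the pair is the vector $\psi$ with
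\[
\psi_s=\frac{|B\cap U|}{|B|}\qquad (s\in B,\ B\in\cB).
\]
We define
\begin{equation}\label{defM}
M(G)=\max\{\|\psi\|_*:\ \psi\text{ is the profile of an admissible pair}\}.
\end{equation}
An ordered partition into singletons is admissible with any $U$ and has profile $\one_U$. Hence $M(G)\ge1$.

\begin{theorem}\label{thm:upper}
For all $f\in\cP$, $g\in\Pis$ and $\beta\in[0,1]$,
\[
\|\beta\,\Pi f+(1-\beta)f-g\|_{\cU}\le M(G)\,\|f-g\|_{\cU}.
\]
\end{theorem}

The next theorem shows that the constant cannot be lowered by cross-validation or by passing to another error-reducing isotonic estimator. Moreover, it is approached under one fixed distribution, on events whose probability does not tend to zero.

\begin{theorem}\label{thm:lower}
There is a strictly positive $p\in\Pis$, depending only on $G$, with the following property. Let $T_n$ be either
\begin{enumerate}[label=(\alph*)]
\item an isotonic estimator that satisfies $\ER_k(1)$ for some $k\in[1,\infty)$, or
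\item the Grenander--Stone estimator with loss $L_1$ or $L_2$.
\end{enumerate}
Then, under i.i.d.\ sampling from $p$, for every $c<M(G)$,
\[
\liminf_{n\to\infty}\ \mathbb{P}\big(\|T_n-p\|_{\cU}>c\,\|\hat p_n-p\|_{\cU}\big)>0 .
\]
In particular, the Grenander estimator and both Grenander--Stone estimators have Marshall constant exactly $M(G)$, and no estimator in (a) has a smaller one.
\end{theorem}

For these three estimators the result extends to countable supports, with a supremum in the definition of $\|\cdot\|_{\cU}$. The finiteness condition below holds whenever $\cS$ carries a strictly positive isotonic p.m.f.

\begin{corollary}\label{cor:count}
Let $\cS$ be countably infinite, with $\{t:t\succeq s\}$ finite for every $s$. Then the Marshall constant of the Grenander estimator and of both Grenander--Stone estimators is $\sup_W M(G_W)\in[1,\infty]$. Here $W$ ranges over finite upper sets with at least two elements, and $G_W$ is the graph induced on $W$.
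\end{corollary}

\section{The size of the optimal constant}\label{sec:size}

The dual norm in (\ref{defM}) is essentially a total variation. Let
\[
V(\psi)=\max_{s_0\prec s_1\prec\dots\prec s_l}\ \sum_{i=1}^{l}|\psi_{s_i}-\psi_{s_{i-1}}| ,
\]
where the maximum is over chains of any length $l\ge0$.

\begin{lemma}\label{lem:var}
For $\psi\in[0,1]^{\cS}$ we have $V(\psi)\le\|\psi\|_*\le V(\psi)+1$. If $\cS$ has a least and a greatest element, then $\|\psi\|_*=V(\psi)$.
\end{lemma}

The variation of a profile is controlled by the following configuration. A \emph{comb} with $m$ teeth consists of a chain $s_1\prec\dots\prec s_m$ and elements $t_1,\dots,t_m$ such that
\[
s_i\prec t_i\ \text{ and }\ t_i\not\preceq s_m\quad(i\le m),\qquad
s_{i+1}\not\preceq t_i\quad(i<m).
\]
The comb is \emph{tight} if each $t_i$ covers $s_i$. Let $\lambda(G)$ be the largest number of teeth of a comb in $\preceq$ or in the reversed order, and let $\kappa(G)$ be the same number for tight combs. Both are zero if $G$ has no edges.

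\begin{theorem}\label{thm:comb}
For every finite $G$,
\[
\frac{\kappa(G)+1}{2}\le M(G)\le 4\lambda(G)+2 .
\]
Furthermore, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\cS$ has a least and a greatest element. Then $M(G)=1$ if the order is total, and $M(G)\ge3/2$ otherwise.
\item Suppose that $G$ is a rooted tree whose root is the least or the greatest element. Let the branching depth $b$ be the largest number of vertices with at least two children on a path from the root to a leaf. Then $(b+1)/2\le M(G)\le4b+6$.
\item On a grid of dimension at least two, $H(G)/4\le M(G)\le H(G)$. On the $m\times2$ grid, $(m+1)/2\le M(G)\le m$.
\item On $\{1,\dots,N\}$ with the lagged order, in which $i\prec j$ if and only if $j\ge i+r$, we have $M(G)\le14$ for all $N\ge2$ and $r\ge1$.
\end{enumerate}
\end{theorem}

By (iv), a bounded constant is possible on graphs of arbitrarily large height and width. To illustrate (i), list the cells of the $2\times2$ grid as $(1,1),(1,2),(2,1),(2,2)$, and take
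\[
20\,g=(2,2,6,10),\qquad 20\,\hat p_{20}=(3,2,4,11),\qquad 20\,\hat g_{20}=(2.5,\,2.5,\,4,\,11).
\]
Then $\|\hat p_{20}-g\|_{\cU}=1/20$, while $\hat g_{20}-g$ has mass $1.5/20$ on the upper set $\{(1,2),(2,2)\}$.

\section{Trade-off between error reduction and Marshall's inequality}\label{sec:trade}

Theorem \ref{thm:lower} uses error reduction with factor exactly one. We now allow an arbitrary factor $A$.

\begin{theorem}\label{thm:ladder}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $G$ be a grid of dimension at least two with a side of length $m$, and let $1\le k\le\infty$. If an isotonic estimator satisfies $\ER_k(A)$ and $\MI(C)$, then
\[
A\ge\frac1{28}\Big(\frac mC\Big)^{1-1/k}.
\]
\item On the $m\times2$ grid, for every $C\in[1,m]$ there is an isotonic estimator that satisfies $\MI(8C)$ and, for all $1\le k\le\infty$ simultaneously, $\ER_k\big(3(m/C)^{1-1/k}\big)$. It can be computed from $\hat p_n$ in $O(m)$ arithmetic operations.
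\end{enumerate}
\end{theorem}

Statement (i) remains true if the Kolmogorov norm is taken only over the orthants $\{t:t\succeq s\}$. After a reflection of the grid, this is the ordinary distance between multivariate distribution functions.

The case $k=1$ is exceptional on the $m\times2$ grid. There $\ER_1(1)$ forces a Marshall constant of at least $(m+1)/2$, but $\ER_1(3)$ is compatible with $\MI(8)$ for every $m$. This exception disappears in dimension three.

\begin{theorem}\label{thm:cube}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\cS=\{1,\dots,m\}^d$ with $d\ge3$. If an isotonic estimator satisfies $\ER_1(A)$ and $\MI(C)$, then $AC\ge m/16$.
\item On every finite $G$, for every $C\ge1$ there is an isotonic estimator that satisfies $\MI(C+1)$ and $\ER_1\big(1+4H(G)/C\big)$.
\end{enumerate}
\end{theorem}

To summarise, let $A_k^*(C)$ be the infimum of the $\ell_k$-factors of isotonic estimators that satisfy $\MI(C)$. For $8\le C\le m$ the two theorems give
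\begin{align*}
\tfrac1{28}(m/C)^{1-1/k}&\le A_k^*(C)\le24\,(m/C)^{1-1/k} &&\text{on the $m\times2$ grid},\\
\tfrac1{16}\,m/C&\le A_1^*(C)\le 9d\,m/C &&\text{on }\{1,\dots,m\}^d,\ d\ge3 .
\end{align*}

The lower bounds also apply to oracle inequalities for the risk, when the true distribution need not be isotonic.

\begin{corollary}\label{cor:risk}
Suppose that an isotonic estimator satisfies, for every $p\in\cP$,
\begin{align*}
\limsup_{n\to\infty}\mathbb{E}_p\|T_n-p\|_k&\le A\min_{g\in\Pis}\|g-p\|_k,\\
\limsup_{n\to\infty}\mathbb{E}_p\|T_n-p\|_{\cU}&\le C\min_{g\in\Pis}\|g-p\|_{\cU}.
\end{align*}
Then, on the respective grids, the bound of Theorem \ref{thm:ladder}(i), and for $k=1$ that of Theorem \ref{thm:cube}(i), holds with $A+1$ and $C+1$ in place of $A$ and $C$.
\end{corollary}

\section{Discussion and future directions}\label{sec:disc}

The Marshall-type inequality of \cite{pastukhovGS} extends to every finite directed acyclic graph, with best constant $M(G)$. An isotonic estimator can lower this constant only by giving up exact error reduction in every $\ell_k$ with $k<\infty$. These results concern worst-case constants, and they do not give rates of convergence for a particular distribution.

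Several questions remain open. Our proof of Theorem \ref{thm:lower}(a) does not cover $k=\infty$. We do not know whether $\ER_1(A)$ and $\MI(C)$ are compatible, with absolute constants, for isotonic estimators on all $m\times m$ grids. For $k>1$ we have determined the order of $A_k^*(C)$ only on the $m\times2$ grid. Finally, we do not know whether $M(G)$ can be computed in polynomial time.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section*{Proofs of all results}

The first lemma collects the standard facts that we use. It holds on any finite partially ordered set, so it also applies to subsets of $\cS$ and to the reversed order.

\begin{lemma}\label{lem:iso}
Let $f\in\mathbb{R}^{\cS}$ and $u=\Pi f$.
\begin{enumerate}[label=(\roman*)]
\item $\langle f-u,w\rangle\le0$ for every isotonic $w$.
\item If $D$ is a level set of $u$ and $w$ is isotonic on $D$, then $\sum_{s\in D}(f_s-u_s)w_s\le0$. The value of $u$ on $D$ is the average of $f$ over $D$. In particular, $\Pi$ maps $\cP$ into $\Pis$.
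\item $\|u-g\|_k\le\|f-g\|_k$ for every isotonic $g$ and $1\le k\le\infty$.
\item If the order is total, then $\max_I|(u-g)(I)|\le\max_I|(f-g)(I)|$ for every isotonic $g$, where $I$ ranges over intervals.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
For small $\varepsilon>0$, the vector $u+\varepsilon w$ in (i) and the vector $u+\varepsilon w\one_D$ in (ii) are isotonic. Both inequalities follow by differentiating the squared distance to $f$ at $\varepsilon=0$. The choice $w=\pm1$ gives the statement on averages. Statement (iii) follows from Theorem 1.6.1 in \cite{robertson1988}, with $k\to\infty$ for the last case. Statement (iv) follows from Lemma 2 in \cite{yang2019}, with the weight of a window equal to its length. \eop

An isotonic vector on a block $B$ is a constant plus a nonnegative combination of indicators $\one_{B\cap W}$ with $W\in\cU$. Hence, with $\psi$ the profile, (\ref{adm}) is equivalent to
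\begin{equation}\label{adm2}
\sum_{s\in B}(\one_U-\psi)_s\,w_s\ge0
\qquad\text{for every block $B$ and every $w$ isotonic on $B$.}
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:upper}.}
Since $M(G)\ge1$, by convexity it suffices to treat $\beta=1$. Put $u=\Pi f$, $e=f-g$ and $z=u-g$, and fix $U\in\cU$. Lemma \ref{lem:iso}(i) with $w=\one_U$ gives
\[
z(U)\ge e(U)\ge-\|e\|_{\cU}.
\]

For the upper bound we use a second regression, in the opposite direction. On each level set $D$ of $u$, let $\psi$ be the $\ell_2$-projection of the restriction of $\one_U$ onto the antitonic vectors on $D$. Since $u$ is constant on $D$, the vector $z$ is antitonic there. Therefore
\[
z(U\cap D)\ \le\ \sum_{s\in D}\psi_sz_s\ \le\ \sum_{s\in D}\psi_se_s .
\]
The first inequality is Lemma \ref{lem:iso}(i) for the second regression. The other is Lemma \ref{lem:iso}(ii) for $u$ with $w=-\psi$, because $e-z=f-u$. Summing over $D$ gives
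\[
z(U)\le\langle\psi,e\rangle\le\|\psi\|_*\,\|e\|_{\cU}.
\]

It remains to show that $\psi$ is the profile of an admissible pair. Split each $D$ into the level sets of the restriction of $\psi$ to $D$. List all the pieces by increasing value of $u$ and, within one $D$, by decreasing value of $\psi$. This is an ordered partition $\cB$. By Lemma \ref{lem:iso}(ii) for the second regression, on each block $B$ the vector $\psi$ equals the average of $\one_U$, and $\sum_{s\in B}(\one_U-\psi)_sw_s\le0$ for every $w$ antitonic on $B$. This is (\ref{adm2}). Hence $\|\psi\|_*\le M(G)$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
Let $(\cB,U)$, with profile $\psi$, attain the maximum in (\ref{defM}). Let $p_s$ be proportional to $i$ for $s\in B_i$. Then $p\in\Pis$ is strictly positive, and its level sets are the blocks. Fix $c<M(G)$. The set
\[
\mathcal{C}=\{y\in\Rz:\langle\psi,y\rangle>c\|y\|_{\cU}\}
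\]
is a nonempty open cone in $\Rz$. Write $y_n=\sqrt n(\hat p_n-p)$ and $z_n=\sqrt n(T_n-p)$. We shall find $y\in\mathcal{C}$ with the following property:
\begin{quote}
$(*)$ along every deterministic sequence of samples with sizes $n\to\infty$ and $y_n\to y$, we have $\liminf z_n(U)\ge\langle\psi,y\rangle$.
\end{quote}

This is sufficient. Indeed, $(*)$ gives $\|z_n\|_{\cU}>c\|y_n\|_{\cU}$ eventually along each such sequence. Hence there are an integer $n_0$ and an open neighbourhood $O$ of $y$ in $\Rz$ such that this inequality holds for every sample with $n\ge n_0$ and $y_n\in O$. Otherwise we could select a sequence of samples that contradicts $(*)$. Under $p$, the vector $y_n$ converges in law to a Gaussian vector whose support is $\Rz$, and so $\liminf\mathbb{P}(y_n\in O)>0$.

\textbf{The case (a).} We prove $(*)$ for every $y\in\mathcal{C}$. By $\ER_k(1)$ with $g=p$, the sequence $z_n$ is bounded. Let $z\in\Rz$ be any of its limit points. Since $T_n$ is isotonic and $p$ is constant on blocks, $z$ is isotonic on each block.

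We claim that $z(B)=y(B)$ for every block $B$. This is clear if $B=\cS$. Otherwise let
\[
v=\one_B/|B|-\one_{B^c}/|B^c| .
\]
This vector has sum zero and is constant on blocks. Thus, for fixed $a\in\mathbb{R}$, we have $p+av/\sqrt n\in\Pis$ for all large $n$. Applying $\ER_k(1)$ to this p.m.f.\ and passing to the limit gives $\|z-av\|_k\le\|y-av\|_k$. With $\varepsilon=1/a$ we obtain
\[
\|v-\varepsilon z\|_k^k\le\|v-\varepsilon y\|_k^k\qquad\text{for all }\varepsilon\in\mathbb{R},
\]
with equality at $\varepsilon=0$. No coordinate of $v$ vanishes, so both sides are differentiable at $0$, also when $k=1$. Their derivatives must agree. Since $(z-y)(\cS)=0$, this reads
\[
\big(|B|^{1-k}+|B^c|^{1-k}\big)\,(z-y)(B)=0,
\]
which proves the claim.

Now (\ref{adm2}) gives $z(U)\ge\langle\psi,z\rangle$. Since $\psi$ is constant on blocks, the claim gives $\langle\psi,z\rangle=\langle\psi,y\rangle$. This proves $(*)$. By Lemma \ref{lem:iso}(iii), this case includes the Grenander estimator.

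\textbf{The case (b).} By case (a), it is enough to find $y\in\mathcal{C}$ such that $y_n\to y$ implies $\hat\phi_n=\hat g_n$ eventually.

Let $K$ be the cone of vectors that are isotonic on each block, and let $\Pi_K$ be the projection onto $K$. The cone $K$ contains all isotonic vectors, and $K+p=K$. Hence $\Pi_K(p+v)=p+\Pi_Kv$. For small $v$ this vector is isotonic, so that
\begin{equation}\label{local}
\Pi(p+v)=p+\Pi_Kv .
\end{equation}
This localisation is also Lemma 4 in \cite{anevski2017}.

Let $\mathcal{J}$ be the finite set of operators that average over the cells of a partition refining $\cB$. They are orthogonal projections that fix $p$ and the constants. By Lemma \ref{lem:iso}(ii), for each $v$ there is $J\in\mathcal{J}$ with $\Pi_Kv=Jv$. Two distinct members of $\mathcal{J}$ agree on constants, so they agree only on a proper subspace of $\Rz$. We can therefore choose $y\in\mathcal{C}$ such that
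\[
\|y\|_2^2<\min_sp_s\qquad\text{and the vectors $Jy$, $J\in\mathcal{J}$, are distinct.}
\]
By continuity, $\Pi_K$ coincides with a single $J\in\mathcal{J}$ in a neighbourhood of $y$. Put $Q=\mathrm{Id}-J$.

Suppose that $y_n\to y$, and let $\xi^s=\delta_s-\hat p_n$. Then $\sum_s\hat p_{n,s}\xi^s=0$. For large $n$ all frequencies are positive, and
\[
\hat p_n^{[s]}=\hat p_n-\frac{\xi^s}{n-1},\qquad
\delta_s-\hat p_n^{[s]}=\frac{n}{n-1}\,\xi^s .
\]
In particular, $\sqrt n(\hat p_n^{[s]}-p)\to y$ for every $s$. By (\ref{local}) and the positive homogeneity of $\Pi_K$, for large $n$,
\[
\hat p_n-\hat g_n=Q\hat p_n,\qquad
\hat p_n^{[s]}-\Pi\hat p_n^{[s]}=Q\hat p_n-\frac{Q\xi^s}{n-1}.
\]
If $Q=0$, then $\hat\phi_n=\hat g_n$ for any weight. Otherwise put
\[
\rho_n=\|Q\hat p_n\|_2^2,\qquad \tau_n=\sum_s\hat p_{n,s}\|Q\xi^s\|_2^2 .
\]
Substitute these expressions into (\ref{cv}), using $\|\delta_s-\phi\|_1=2(1-\phi_s)$ for $\phi\in\cP$. This gives
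\begin{align*}
CV_1(\beta)-CV_1(0)&=2\beta\Big(\rho_n-\frac{\tau_n}{n-1}\Big),\\
CV_2(\beta)-CV_2(0)&=\beta^2\Big(\rho_n+\frac{\tau_n}{(n-1)^2}\Big)-2\beta\,\frac{n\tau_n}{(n-1)^2}.
\end{align*}
Since $Qp=0$ and $Q$ is an orthogonal projection of trace at least one,
\[
\lim n\rho_n=\|Qy\|_2^2<\min_sp_s\le\sum_sp_sQ_{ss}=\lim\tau_n .
\]
Hence, for large $n$, both criteria are strictly decreasing on $[0,1]$, and $\hat\beta_n=1$. \eop

\noindent\textbf{Proof of Corollary \ref{cor:count}.}
The set $\cS$ is an increasing union of finite upper sets. Let $W$ be a finite upper set that contains the sample. The isotonic regression over $W$ of a probability vector, extended by zero, is isotonic on $\cS$, so it is also the isotonic regression over $\cS$. Thus the estimators and the criteria (\ref{cv}) are the same over $W$ and over $\cS$. The two Kolmogorov norms also agree on vectors supported in $W$. The lower bound now follows from Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:upper} on $W$ to the isotonic p.m.f.\ $g\one_W/g(W)$, which tends to $g$ in $\ell_1$ as $W\uparrow\cS$. \eop

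\noindent\textbf{Proof of Lemma \ref{lem:var}.}
For a chain $s_0\prec\dots\prec s_l$, let
\[
e=\sum_{i=1}^l\operatorname{sign}(\psi_{s_i}-\psi_{s_{i-1}})\,(\delta_{s_i}-\delta_{s_{i-1}}).
\]
An upper set separates at most one consecutive pair, so $\|e\|_{\cU}\le1$. This gives $\|\psi\|_*\ge V(\psi)$.

For the converse we use the classical Jordan decomposition. If $w$ is isotonic and $e\in\Rz$, then
\[
|\langle w,e\rangle|=\Big|\int_{\min w}^{\max w}e(\{s:w_s>a\})\,da\Big|\le(\max w-\min w)\,\|e\|_{\cU}.
\]
Let $v_s\in[0,V(\psi)]$ be the largest variation of $\psi$ along a chain that ends at $s$. Then $v_t-v_s\ge|\psi_t-\psi_s|$ for $s\preceq t$. Hence $w^{\pm}=(v\pm\psi)/2$ are isotonic, and $\psi=w^+-w^-$. Each of them has oscillation at most $(V(\psi)+1)/2$, which proves the upper bound. If there are a least element $s_-$ and a greatest element $s_+$, the two oscillations add up to $v_{s_+}-v_{s_-}=V(\psi)$. \eop

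\noindent\textbf{Proof of Theorem \ref{thm:comb}.}
Reversing the order does not change $\|\cdot\|_{\cU}$ on $\Rz$. If we also reverse $\cB$ and replace $U$ by $U^c$, admissibility is preserved and the profile becomes $1-\psi$. Hence $M(G)$ is invariant under reversal.

\textbf{The lower bound.} Take a tight comb with $m\ge1$ teeth. The function $t\mapsto\#\{i:s_i\preceq t\}$ is isotonic. For $i\ge1$, the set on which it equals $i$ has least element $s_i$ and contains $t_i$, which covers $s_i$. Ordering each of these sets in turn, we obtain
\begin{equation}\label{linext}
\text{a linear extension of $\preceq$ in which each $t_i$ immediately follows $s_i$.}
\end{equation}
Merge $s_i$ with $t_i$ for $i=m-1,m-3,\dots$, and keep all other elements as singletons. This is an ordered partition. Let $U$ be the upper set generated by $t_1,\dots,t_m$. It contains no $s_i$, because it does not contain $s_m$. On a merged pair, the sum in (\ref{adm2}) is $(w_{t_i}-w_{s_i})/2\ge0$, so we have an admissible pair. Along $s_1,\dots,s_m$ its profile alternates between $0$ and $1/2$ and ends with $0$, and $\psi_{t_m}=1$. Lemma \ref{lem:var} gives $M(G)\ge(m-1)/2+1$.

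\textbf{The upper bound.} Fix an admissible pair and a chain. Call a block mixed if it meets both $U$ and $U^c$. Suppose that the part of the chain outside $U$ meets $m$ mixed blocks. Choose one element of this part from each of them, say $s_1\prec\dots\prec s_m$. By (\ref{adm}) with $W=\{t:t\succeq s_i\}$, the block of $s_i$ contains some $t_i\in U$ with $t_i\succ s_i$. We have $t_i\not\preceq s_m$ because $s_m\notin U$. We have $s_{i+1}\not\preceq t_i$ because $s_{i+1}$ lies in a later block. Thus these elements form a comb, and $m\le\lambda(G)$.

The chain meets each block in consecutive elements. Outside $U$, the profile changes only when the chain enters or leaves a mixed block, which happens at most $2\lambda(G)$ times. By reversal, the same bound holds inside $U$. At most one further step crosses into $U$. Hence $V(\psi)\le4\lambda(G)+1$, and Lemma \ref{lem:var} applies.

Statement (i). For a total order the blocks are intervals, so every profile is isotonic and $V(\psi)\le1$. Suppose that the order is not total. Since there is a least element, some $s_1$ is covered by two distinct elements $t_1$ and $s_2$. They are incomparable, so $s_2$ is not the greatest element and is covered by some $t_2$. This is a tight comb with two teeth.

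Statement (ii). We may assume that the root is the least element. Take a path with $b$ branching vertices and, for each of them, a child off the path. This gives $\kappa(G)\ge b$. In any comb, $t_i$ and $s_{i+1}$ are incomparable and lie above $s_i$, so there is a branching vertex $t$ with $s_i\preceq t\prec s_{i+1}$. Hence a comb has at most $b+1$ teeth. A comb in the reversed order has one tooth, because the elements below a vertex form a chain. Thus $\lambda(G)\le b+1$.

Statement (iii). Lemma \ref{lem:var} gives $M(G)\le H(G)-1$. Suppose that the last side is a shortest one. Take a longest chain among the points with last coordinate $1$, and obtain the teeth by changing that coordinate to $2$. This is a tight comb with $1+\sum_{j<d}(m_j-1)\ge H(G)/2$ teeth. On the $m\times2$ grid it has $m$ teeth, and $H(G)=m+1$.

Statement (iv). In a comb with at least four teeth, $t_1$ is incomparable with $s_2$ and with $s_4$. Then $|s_4-s_2|<2r$, which contradicts $s_2\prec s_3\prec s_4$. The reversed order is handled in the same way, so $\lambda(G)\le3$. \eop

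\noindent\textbf{Proof of Theorem \ref{thm:ladder}.}

\textbf{The lower bound.} We construct one sample that is close to an isotonic p.m.f.\ in $\|\cdot\|_{\cU}$ and close to a different one in $\ell_k$. Since $A\ge1$, we may assume that $m\ge28C$. Let $m_1=m$, and put
\[
s_i=(i,m_2-1,m_3,\dots,m_d),\qquad t_i=(i,m_2,m_3,\dots,m_d)\qquad(1\le i\le m).
\]
These points form a tight comb. By (\ref{linext}), there is a strictly positive rational $p\in\Pis$ whose level sets are the pairs $\{s_i,t_i\}$ and singletons. The sets $U_1=\{t_1,\dots,t_m\}$ and $U_2=U_1\cup\{s_1,\dots,s_m\}$ are orthants.

Let $q=\lceil6C\rceil\le7C$ and $r=\lfloor m/q\rfloor-1$. Since $m/q\ge4$, we have $r\ge m/(2q)\ge m/(14C)$. Put
\[
I=\{j(r+1):1\le j\le q\},\qquad I'=\{1,\dots,q(r+1)\}\setminus I .
\]
Define $e,w\in\Rz$ by
\[
e_{s_i}=1,\quad w_{s_i}=w_{t_i}=\tfrac12\quad(i\in I'),\qquad
e_{s_i}=w_{s_i}=-r\quad(i\in I),
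\]
with all other coordinates zero. The vector $e$ is supported on a chain, and its partial sums lie in $[0,r]$. Therefore
\[
\|e\|_{\cU}\le r,\qquad\|e-w\|_k=\tfrac12(2qr)^{1/k}.
\]
The vector $w$ is isotonic on each level set of $p$. We can thus choose $n$ such that $np+e$ is a frequency vector and $p+w/n\in\Pis$. Take a sample with these frequencies and let $z=n(T_n-p)$. Applying $\MI(C)$ with $g=p$ and $\ER_k(A)$ with $g=p+w/n$, we get
\[
\|z\|_{\cU}\le Cr,\qquad\|z-w\|_k\le\tfrac A2(2qr)^{1/k}.
\]
Since $T_n$ is isotonic, $z_{t_i}\ge z_{s_i}$ for all $i$. Hence
\[
\sum_{i\in I}(z_{t_i}-z_{s_i})\le\sum_{i=1}^m(z_{t_i}-z_{s_i})=2z(U_1)-z(U_2)\le3Cr\le\frac{qr}2 .
\]
On the other hand, $\sum_{i\in I}(w_{t_i}-w_{s_i})=qr$. H\"older's inequality on these $2q$ coordinates gives
\[
\frac{qr}2\le(2q)^{1-1/k}\|z-w\|_k\le A\,q\,r^{1/k}.
\]
Thus $A\ge r^{1-1/k}/2\ge(m/C)^{1-1/k}/28$. The bound on $\|z\|_{\cU}$ was used only for $U_1$ and $U_2$, which proves the remark on orthants after the theorem.

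\textbf{The construction.} Let $f=\hat p_n$. Let $u$ be obtained from $f$ by isotonic regression of each of the two rows $\{1,\dots,m\}\times\{j\}$ separately. Put
\[
\sigma_i=\frac{u_{i,2}+u_{i,1}}2,\qquad\Delta_i=\frac{u_{i,2}-u_{i,1}}2,\qquad\sigma_0=\Delta_0=0 .
\]
The remaining violations of the order are the negative values of $\Delta$. We measure them by
\[
\Lambda=\sum_{i=1}^m\max(-\Delta_i,0),\qquad R=\max_I\,\{-\Delta(I)\},
\]
where $I$ ranges over the intervals of $\{1,\dots,m\}$, including the empty one. The estimator $T=T_n$ is
\[
T_{i,1}=\sigma_i-\Delta_i',\qquad T_{i,2}=\sigma_i+\Delta_i',
\]
where $\Delta'_0=0$ and the other $\Delta'_i$ are defined as follows.

If $\Lambda\le CR$, let $\Delta_i'=\max(\Delta_i,0)$.

If $\Lambda>CR$, split $\{1,\dots,m\}$ into consecutive maximal runs $I_1,I_2,\dots$, on each of which $\Delta$ is either positive or nonpositive. Let $X_0=0$, $X_j=\Delta(I_1\cup\dots\cup I_j)$ and $X_j^*=\max_{0\le l\le j}X_l$. Put $\Delta'=0$ on the nonpositive runs. On a positive run $I_j$ put
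\[
\Delta_i'=\theta_j\Delta_i,\qquad\theta_j=\frac{X_j^*-X_{j-1}^*}{X_j-X_{j-1}}\in[0,1].
\]
As in Lindley's queueing recursion, mass that is moved to the second row is paid back on later positive runs.

The row regressions take $O(m)$ operations by the pool-adjacent-violators algorithm. All other quantities are computed from partial sums and running maxima in $O(m)$ operations.

\textbf{The estimator is isotonic.} The rows of $u$ are nonnegative and increasing, so $|\Delta_i-\Delta_{i-1}|\le\sigma_i-\sigma_{i-1}$ for $1\le i\le m$. In both cases, $\Delta'$ vanishes where $\Delta\le0$, and on each positive run it equals $\Delta$ times a constant in $[0,1]$. Therefore $|\Delta'_i-\Delta'_{i-1}|\le|\Delta_i-\Delta_{i-1}|$, and the rows of $T$ are nonnegative and increasing. Since $\Delta'\ge0$ and $T$ has the same total mass as $u$, we have $T\in\Pis$.

\textbf{The error bounds.} Fix $g\in\Pis$. Let $N(v)$ be the largest absolute value of the sum of $v$ over an interval in one row. An upper set is a disjoint union of at most two such intervals, and each such interval is the difference of two nested upper sets. Hence
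\begin{equation}\label{equiv}
\|v\|_{\cU}\le2N(v),\qquad N(v)\le2\|v\|_{\cU}.
\end{equation}
By Lemma \ref{lem:iso}(iii) and (iv), $\|u-g\|_k\le\|f-g\|_k$ and $N(u-g)\le N(f-g)$. Since $g_{i,1}\le g_{i,2}$, we have $-2\Delta_i\le(u-g)_{i,1}-(u-g)_{i,2}$. Consequently,
\begin{equation}\label{RL}
R\le N(f-g),\qquad2\Lambda\le\|u-g\|_1\le(2m)^{1-1/k}\|f-g\|_k .
\end{equation}

Suppose that $\Lambda\le CR$. Then $N(T-u)=\Lambda\le CR$. Each column of $T$ is the isotonic regression of the corresponding column of $u$, so $\|T-g\|_k\le\|u-g\|_k\le\|f-g\|_k$.

Suppose that $\Lambda>CR$. The partial sum of $\Delta'-\Delta$ up to the end of $I_j$ equals $X_j^*-X_j\in[0,R]$. The partial sums are monotone within each run, so all of them lie in $[0,R]$. Hence
\[
\|T-u\|_\infty\le N(T-u)\le R<\Lambda/C .
\]
The positive coordinates of $\Delta'-\Delta$ add up to $\Lambda$, and the sum of all its coordinates is nonnegative. Hence $\|T-u\|_1=2\|\Delta'-\Delta\|_1\le4\Lambda$. Together with (\ref{RL}), these bounds give
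\[
\|T-u\|_k\le(4\Lambda)^{1/k}(\Lambda/C)^{1-1/k}\le2^{1/k}(m/C)^{1-1/k}\|f-g\|_k .
\]

Since $C\le m$, in both cases $\|T-g\|_k\le3(m/C)^{1-1/k}\|f-g\|_k$. In both cases also $N(T-u)\le CR$, so (\ref{RL}) gives $N(T-g)\le(1+C)N(f-g)$. By (\ref{equiv}), the estimator satisfies $\MI(4+4C)$, and hence $\MI(8C)$. \eop

\noindent\textbf{Proof of Theorem \ref{thm:cube}.}

\textbf{The lower bound.} We may assume that $m\ge8C$. Let $r=\lfloor m/(2C)\rfloor-1$, so that $r\ge m/(4C)$ and $2(r+1)C\le m$. Write the points of $\cS$ as $(i,\gamma)$, with $\gamma\in\{1,\dots,m\}^{d-1}$. Let $o=(1,\dots,1)\in\{1,\dots,m\}^{d-1}$. For $j=1,2$, let $\Gamma_j$ consist of the $r$ points obtained by replacing the $j$th coordinate of $o$ by $2,\dots,r+1$. Put $\Gamma=\{o\}\cup\Gamma_1\cup\Gamma_2$. The sets
\[
L=\{1,\dots,m\}\times\Gamma,\qquad L'=\{1,\dots,m\}\times\{o\}
\]
are lower sets. Let $p_{i,\gamma}$ be proportional to $i$ on $L$ and to $m+1$ outside $L$, with one normalising constant. Then $p\in\Pis$.

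Define $e_{i,\gamma}=(-1)^{i+j}$ for $\gamma\in\Gamma_j$, and $e=0$ elsewhere. An upper set meets each line $\{1,\dots,m\}\times\{\gamma\}$ in a final segment. For $\gamma\in\Gamma_j$, the sum of $e$ over this segment is $0$ or $(-1)^{m+j}$. Hence $\|e\|_{\cU}\le r$. Obtain $w$ from $e$ as follows: for every $i$, subtract $1$ at $(i,o)$ and add $1$ at the greatest element of $\{i\}\times\Gamma_1$. Then $e,w\in\Rz$, the vector $w$ is isotonic on each level set of $p$, and $\|e-w\|_1=2m$.

Choose $n$ such that $np+e$ is a frequency vector and $p+w/n\in\Pis$. Take a sample with these frequencies and let $z=n(T_n-p)$. As in the previous proof,
\[
\|z\|_{\cU}\le Cr,\qquad\|z-e\|_1\le\|z-w\|_1+\|w-e\|_1\le2m(A+1)\le4mA .
\]
Since $T_n$ is isotonic, $z_{i,\gamma}\ge z_{i,o}$ for $\gamma\in\Gamma$. Since $z\in\Rz$, its sum over a lower set is at most $\|z\|_{\cU}$ in absolute value. Therefore
\[
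\sum_{i=1}^m\sum_{\gamma\in\Gamma_1\cup\Gamma_2}|z_{i,\gamma}-z_{i,o}|
=z(L)-(2r+1)\,z(L')\le2(r+1)Cr\le mr .
\]
For every $i$ and every $a\in\mathbb{R}$,
\[
\sum_{\gamma\in\Gamma_1\cup\Gamma_2}|e_{i,\gamma}-a|=r\big(|1-a|+|1+a|\big)\ge2r .
\]
Take $a=z_{i,o}$ and sum over $i$. The triangle inequality gives $\|z-e\|_1\ge2mr-mr=mr$. Thus $A\ge r/4\ge m/(16C)$.

\textbf{The construction.} The set $\cS$ is a disjoint union of $H=H(G)$ antichains \citep{mirsky1971}. Every subset of an antichain is the difference of two nested upper sets. Summing the positive coordinates over each antichain, we obtain
\begin{equation}\label{height}
2\|v\|_{\cU}\le\|v\|_1=2\sum_s\max(v_s,0)\le4H\|v\|_{\cU}\qquad(v\in\Rz).
\end{equation}
Let $f=\hat p_n$. Let $h$ minimise $\|g-f\|_{\cU}$ over $g\in\Pis$, and let $\eta$ be the minimum. Put $T_n=\Pi f$ if $\|\Pi f-f\|_{\cU}\le C\eta$, and $T_n=h$ otherwise. In both cases $\|T_n-f\|_{\cU}\le C\eta$, which gives $\MI(C+1)$.

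In the first case, the $\ell_1$ bound follows from Lemma \ref{lem:iso}(iii). In the second case, (\ref{height}) and Lemma \ref{lem:iso}(iii) give, for every $g\in\Pis$,
\[
\|h-f\|_1\le4H\eta\le\frac{4H}C\|\Pi f-f\|_{\cU}\le\frac{2H}C\|\Pi f-f\|_1\le\frac{4H}C\|f-g\|_1 .
\]
The triangle inequality completes the proof. \eop

\noindent\textbf{Proof of Corollary \ref{cor:risk}.}
For each $p\in\cP$, choose a limit point $h(p)\in\Pis$ of the sequence $\mathbb{E}_pT_n$. By Jensen's inequality, $\|h(p)-p\|_k\le A\|g-p\|_k$ and $\|h(p)-p\|_{\cU}\le C\|g-p\|_{\cU}$ for all $g\in\Pis$. Hence $h(\hat p_n)$ is an isotonic estimator that satisfies $\ER_k(A+1)$ and $\MI(C+1)$. \eop

\end{document}
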